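# Max-Case Refinement under Repeated Runs: An Exact Rate and an Undecidable Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Max-case refinement certifies that a system $B$ exposes a secret no more than a system $A$, whichever max-case adversary is watching. Most systems, however, are observed many times. We ask how many independent runs of $A$ are needed to account for $n$ runs of $B$. For arbitrary finite channels we show that this number is $\rho n$, up to an additive constant that depends only on $A$. The rate $\rho$, which may be infinite, is given by linear programs. Among mechanisms with finite, non-zero induced distances, we then identify those for which comparing privacy parameters implies max-case refinement after boundedly many extra runs. The truncated geometric mechanism is one of them: $\lceil \ln 3/\varepsilon\rceil$ extra runs suffice, for every $n$ and every domain size. In general, however, the additive constant cannot be computed. We construct channels for which the number of runs is always $n+1$ or $n+2$, and prove that no algorithm decides whether $n+1$ suffices for all $n$. This holds for strictly positive rational matrices with a bounded number of secrets, and it carries over to average-case refinement.

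**Keywords:** quantitative information flow; differential privacy; max-case refinement; composition; undecidability

## 1. Introduction

A refinement order tells a designer when one system can be replaced by another without helping an adversary. Chatzikokolakis, Fernandes and Palamidessi [1] study three such orders. The *average-case* order $A\sqsubseteq^{\rm avg}B$ says that $B$ is a post-processing of $A$. The *max-case* order $A\sqsubseteq^{\max}B$ says that each posterior of $B$ is a mixture of posteriors of $A$. The *privacy-based* order $A\sqsubseteq^{\rm prv}B$ says that $B$ meets every metric differential privacy (DP) guarantee that $A$ meets. Each order is strictly stronger than the next, and they show that standard mechanisms from different families usually fail the first two comparisons.

These comparisons concern a single run. When the same secret is processed repeatedly, a failed comparison can be given a size: the number of further runs of $A$ needed to repair it. One might expect this number to grow with the number of runs of $B$. It need not.

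**Example 1.** *Take the truncated geometric and randomized response mechanisms on three secrets, both with $\varepsilon=\ln 2$ [1, Example 7]:*

$$
TG=\begin{pmatrix}2/3&1/6&1/6\\1/3&1/3&1/3\\1/6&1/6&2/3\end{pmatrix}
\qquad
R=\begin{pmatrix}1/2&1/4&1/4\\1/4&1/2&1/4\\1/4&1/4&1/2\end{pmatrix}
$$

*Write $A^n$ for $n$ independent runs of $A$ on the same secret, and fix the uniform prior. One posterior of $R^n$ is proportional to $(2^n,1,1)$. Under $TG^n$, the odds of the first secret against the second never exceed $2^n$, and they reach $2^n$ only at the posterior proportional to $(4^n,2^n,1)$. Hence $TG^n\not\sqsubseteq^{\max}R^n$ for every $n\ge1$. Yet Theorem 2 below gives $TG^{n+1}\sqsubseteq^{\max}R^n$ for every $n$.*

This leads to the question studied here: *how many runs of $A$ account, in the max case, for $n$ runs of $B$?*

### 1.1. Contribution

- For all finite channels, with or without zero entries, we determine the required number of runs up to an additive constant depending only on $A$ (Theorem 1).
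- We characterize the pairs for which boundedly many extra runs suffice. They form an order strictly between $\sqsubseteq^{\max}$ and $\sqsubseteq^{\rm prv}$ (Corollary 1).
- Among mechanisms with finite, non-zero induced distances, we characterize those for which $\sqsubseteq^{\rm prv}$ implies this new order (Theorem 2).
- We prove that it is undecidable whether one extra run always suffices, even if two are known to suffice, all entries are positive rationals, and the number of secrets is bounded by an absolute constant (Theorem 3). This is the main technical result.
- We reduce max-case to average-case comparisons of repeated runs, uniformly in $n$, so that the undecidability carries over (Theorem 4).

### 1.2. Related Work

The average-case order is Blackwell's order on experiments [2,3]. Its behavior under repetition was studied by Mu et al. [4] for two secrets, by Farooq et al. [5] for several secrets with a common support, and by Verhagen et al. [6] under other support conditions. In these results, strict inequalities between Rényi-type divergences are sufficient for dominance in large samples, and weak inequalities are necessary. Liu [7] gives a pair for which unique factorization prevents dominance at every sample size.

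The divergences we use are the *tropical* members of the family in [5]; closely related quantities appear in [8]. Our contribution is that these alone govern the max-case order, with a bounded error, for arbitrary supports and without strict inequalities. Asymptotic conversions that may fail with some probability have also been studied for quantum states [9].

The max-case order is called *weighted garbling* by Kim and Obara [10]. They show that it amounts to Blackwell dominance conditioned on an uninformative event, a fact we use for Theorem 4. Measuring a gap by a number of additional observations goes back to Hodges and Lehmann [11].

Privacy verification is known to be undecidable for programs and for labelled Markov chains [12,13]. Our systems have no state: a fixed matrix is sampled independently. The source of undecidability is instead the arithmetic of powers of 2 and 3. Presburger arithmetic with these two sets of powers is undecidable [14], already with three quantifier blocks [15] and even with two [16]. We therefore claim no novelty for two-block undecidability as such. We need a form in which only exponents are quantified and the inner ones are linearly bounded, and we prove this form directly. We know of no earlier undecidability result for the max-case order.

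### 1.3. Plan of the Paper

Section 2 fixes notation. Section 3 determines the rate, and Section 4 applies it to DP mechanisms. Section 5 treats verification, and Section 6 concludes. The proofs are collected in the appendices.

## 2. Preliminaries

A *channel* is a stochastic matrix with finitely many columns and with rows indexed by a finite set $\mathcal X$ of secrets. Products, quotients and inequalities of vectors are taken coordinatewise. The columns of $A^n$ are the products of $n$ columns of $A$, and $A^0$ has the single column $\mathbf 1$.

We write $\operatorname{cone}(A)$ for the set of non-negative combinations of the columns of $A$. The *induced metric* is $d_A(x,x')=\max_y|\ln(A_{x,y}/A_{x',y})|$, where outputs impossible under both secrets are ignored. The orders of [1] are:

$$
\begin{aligned}
A\sqsubseteq^{\rm avg}B&\quad\text{iff}\quad B=AW\text{ for some channel }W,\\
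A\sqsubseteq^{\max}B&\quad\text{iff}\quad \operatorname{cone}(B)\subseteq\operatorname{cone}(A),\\
A\sqsubseteq^{\rm prv}B&\quad\text{iff}\quad d_A\ge d_B .
\end{aligned}
$$

The second line is Definition 2 of [1] without the normalization of columns. Discarding a run is a post-processing, so $A^{n+1}\sqsubseteq^{\rm avg}A^n$.

## 3. Refinement under Repetition

**Definition 1.** *Let $N(A,B)$ be the least $m\ge 0$ with $A^m\sqsubseteq^{\max}B$, or $\infty$ if there is none. Write $A\sqsubseteq^{\rm rep}B$ if there is a $c$ such that $A^{n+c}\sqsubseteq^{\max}B^n$ for all $n$.*

DP limits the evidence that an output gives for one secret against one other secret. Under repetition we must also know how well a single output can favor a secret against several others at once.

**Definition 2.** *For a secret $x$ and a distribution $\lambda$ on $\mathcal X$, the tropical divergence of $A$ (cf. [5]) is*

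$$
D_{x,\lambda}(A):=\max_{y:\,A_{x,y}>0}\ \sum_{x':\,\lambda_{x'}>0}\lambda_{x'}\ln\frac{A_{x,y}}{A_{x',y}}\ \in[0,\infty].
$$

*The rate $\rho(A,B)$ is the least real $t\ge0$ such that $D_{x,\lambda}(B)\le t\,D_{x,\lambda}(A)$ whenever $D_{x,\lambda}(A)<\infty$. It is $\infty$ if there is no such $t$.*

The quantification over $\lambda$ can be replaced by finitely many linear programs. Let $\mathcal Y_x=\{y: A_{x,y}>0\}$, and let $S_x=\{x':\mathcal Y_x\subseteq\mathcal Y_{x'}\}$. These are the secrets that $A$ can never rule out when the true secret is $x$.

**Proposition 1.** *For real $t\ge0$, we have $\rho(A,B)\le t$ iff the following holds for each $x$ and each column $b$ of $B$ with $b_x>0$. The column $b$ is positive on $S_x$, and there are weights $w_y\ge0$, $y\in\mathcal Y_x$, with*

$$
\sum_y w_y=t,\qquad \sum_y w_y\ln\frac{A_{x,y}}{A_{x',y}}\ \ge\ \ln\frac{b_x}{b_{x'}}\quad\text{for all }x'\in S_x. \tag{1}
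$$

Let $\mathcal Y$ be the output set of $A$ and $\mu$ its least positive entry. Let $\Delta\in(0,\infty]$ be the least Kullback–Leibler divergence between two different rows of $A$, with $\Delta=\infty$ if all rows are equal. Put

$$
c(A):=\left\lceil\max\Big\{\frac1\mu,\ \frac{|\mathcal Y|\ln(1/\mu)+\ln|\mathcal X|}{\Delta}\Big\}\right\rceil .
$$

**Theorem 1.** *For all channels $A,B$ on $\mathcal X$ and all $n\ge1$,*

$$
n\,\rho(A,B)\ \le\ N(A,B^n)\ \le\ \lceil n\,\rho(A,B)\rceil+c(A).
$$

The error depends neither on $n$ nor on $B$. In particular, the theorem covers the boundary case $\rho=1$, in which Example 1 lies.

**Corollary 1.** *$A\sqsubseteq^{\rm rep}B$ iff $D_{x,\lambda}(A)\ge D_{x,\lambda}(B)$ for all $x,\lambda$, and then $c(A)$ extra runs suffice. Moreover, $\sqsubseteq^{\max}$ is strictly stronger than $\sqsubseteq^{\rm rep}$, which is strictly stronger than $\sqsubseteq^{\rm prv}$.*

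Thus the number of extra runs is either bounded or at least linear in $n$.

## 4. Application: Comparing Repeated DP Mechanisms

We now ask for which $A$ the induced metric is enough to decide $A\sqsubseteq^{\rm rep}B$. The answer involves the columns used in the tight-constraints mechanisms of [17].

**Definition 3.** *A channel $A$ is tight if, for every $x$, one of its columns is a positive multiple of $(e^{-d_A(x,x')})_{x'\in\mathcal X}$.*

**Theorem 2.** *Suppose $0<d_A(x,x')<\infty$ for all $x\ne x'$. Then $A\sqsubseteq^{\rm prv}B$ implies $A\sqsubseteq^{\rm rep}B$ for every $B$ iff $A$ is tight. If $A$ is tight, $A\sqsubseteq^{\rm prv}B$, and the integer $c\ge0$ satisfies*

$$
\sum_{x:\,x\ne x'}e^{-c\,d_A(x,x')}\le1\quad\text{for all }x', \tag{2}
$$

*then $A^{n+c}\sqsubseteq^{\max}B^n$ for all $n$.*

**Corollary 2.** *Let $\varepsilon>0$, let $\mathcal X$ be an integer interval with at least two points, and let $A$ have output set $\mathcal X$. Then $A^{n+c}\sqsubseteq^{\max}B^n$ for all $n$ in each of the following cases.*

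| $A$, with parameter $\varepsilon$ | $B$ | $c$ |
|---|---|---|
| Truncated geometric | any $\varepsilon\cdot d$-private channel, $d$ Euclidean | $\lceil \ln 3/\varepsilon\rceil$ |
| Randomized response | any $\varepsilon\cdot d$-private channel, $d$ discrete | $\lceil \ln(\lvert\mathcal X\rvert-1)/\varepsilon\rceil$ |

So replacing the truncated geometric mechanism by any mechanism with the same privacy guarantee is safe against all max-case adversaries, at a one-off cost of $\lceil\ln3/\varepsilon\rceil$ runs. These runs add less than $\ln 3+\varepsilon$ to the total budget $n\varepsilon$.

## 5. Verifying Refinement under Repetition

### 5.1. Max-Case Refinement

The statement "$A^{n}\sqsubseteq^{\max}B^n$ for all $n$" is equivalent to its instance $n=1$, which can be checked in polynomial time [1]. Allowing one extra run makes the problem undecidable.

**Theorem 3.** *There is a constant $k_0$ for which the following problem is undecidable. The input is a pair of channels $A,B$ on at most $k_0$ secrets, with strictly positive rational entries. It is promised that $N(A,B^n)\in\{n+1,n+2\}$ for all $n\ge1$, and that one of the following holds:*

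1. *$N(A,B^n)=n+1$ for all $n\ge1$;*
2. *$N(A,B^n)=n+2$ for all sufficiently large $n$.*

*The task is to decide which.*

Since their entries are positive, these channels satisfy pure local DP for some finite $\varepsilon$. Each single comparison $A^{n+1}\sqsubseteq^{\max}B^n$ is decidable, so the first $n$ at which it fails has no computable bound in terms of $A$ and $B$.

The proof has an arithmetic part and a geometric part. An *exponential polynomial* in integer variables $z_1,\dots,z_l$ is a finite sum of terms $f\,q_1^{z_1}\cdots q_l^{z_l}$, with $f$ rational and the $q_i$ positive rationals. We write $\|\cdot\|$ for the maximum norm.

**Proposition 2.** *There are an undecidable set $U\subseteq\mathbb N$ and an algorithm which, given $\tau\in\mathbb N$, computes an integer $K\ge 1$ and an exponential polynomial $F(\beta,\alpha)$ in integer vectors $\beta,\alpha$, such that:*

1. *if $\tau\notin U$, then for all $n\ge1$ and $\|\beta\|\le n$ there is an $\alpha$ with $\|\alpha\|\le Kn$ and $F(\beta,\alpha)<0$;*
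2. *if $\tau\in U$, then there is a $\beta$ with $F(\beta,\alpha)>0$ for all $\alpha$;*
3. *$F(0,0)<0$, some term of $F$ has a positive coefficient, and the number of terms is bounded independently of $\tau$.*

In the geometric part, $n$ outputs of $B$ spell out $\beta$, and outputs of $A$ spell out a reply $\alpha$. The posterior produced by $B$ can be a mixture of posteriors of $A^{n+1}$ only if some reply has $F(\beta,\alpha)\le0$.

### 5.2. Average-Case Refinement

Let $B_{[p]}$ be the channel that runs $B$ with probability $p$ and otherwise outputs a fresh symbol.

**Theorem 4.** *Suppose $A^L\sqsubseteq^{\max}B$ with $L\ge1$. Let $\mu$ be the least positive entry of $A$, and let $p=(\mu^2/4)^L$. Then, for all $m\ge n\ge1$,*

$$
A^m\sqsubseteq^{\max}B^n\qquad\text{iff}\qquad A^m\sqsubseteq^{\rm avg}(B_{[p]})^n .
$$

The point is that $p$ does not depend on $m$ or $n$.

**Corollary 3.** *Theorem 3 also holds when $N$ is defined with $\sqsubseteq^{\rm avg}$ in place of $\sqsubseteq^{\max}$.*

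## 6. Conclusions

Tropical divergences determine, up to a constant, how many runs of one channel account for $n$ runs of another in the max case. For tight mechanisms, comparing privacy parameters is sound up to an explicit number of extra runs. In general, the exact constant cannot be computed.

Our hard instances have many secrets and a large $\varepsilon$. We do not know whether the problem stays undecidable for three secrets or for small $\varepsilon$. We also leave open the exact decidability of $\sqsubseteq^{\rm rep}$, since the coefficients in (1) are logarithms.

## Appendix A. Proofs of the Results on the Rate

**Lemma A1.** *Let $b\ge0$ have support $S$. For $x\in S$, let $u^x\ge0$ vanish outside $S$ and satisfy $u^x_x=b_x$. If $\sum_{x\in S\setminus\{x'\}}u^x_{x'}\le b_{x'}$ for all $x'\in S$, then $b$ is a non-negative combination of the $u^x$.*

**Proof.** The continuous map $t\mapsto\big(1-\sum_{x\ne x'}t_xu^x_{x'}/b_{x'}\big)_{x'\in S}$ sends $[0,1]^S$ into itself. By Brouwer's theorem it has a fixed point $t$, and then $b=\sum_xt_xu^x$. □

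**Proof of Proposition 1.** The value $D_{x,\lambda}(A)$ is finite exactly when $\lambda$ is supported on $S_x$. So $\rho\le t$ says that, for every $x$, every column $b$ of $B$ with $b_x>0$, and every distribution $\lambda$ on $S_x$,

$$
\max_w\ \sum_{x'}\lambda_{x'}\sum_yw_y\ln\frac{A_{x,y}}{A_{x',y}}\ \ge\ \sum_{x'}\lambda_{x'}\ln\frac{b_x}{b_{x'}} ,
$$

where $w$ ranges over non-negative weights on $\mathcal Y_x$ with total $t$. Taking point masses for $\lambda$ forces $b>0$ on $S_x$. By the minimax theorem, one $w$ then works for all $\lambda$, which is (1). The converse follows by averaging (1) against $\lambda$. □

**Proof of Theorem 1.** The maximum in Definition 2 splits over runs, so $D_{x,\lambda}(A^m)=mD_{x,\lambda}(A)$. Hence $\rho(A,B^n)=n\rho(A,B)$, and it suffices to treat $n=1$.

*Lower bound.* Suppose $A^m\sqsubseteq^{\max}B$ and $D=D_{x,\lambda}(A)<\infty$. Weighted geometric means are concave, so

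$$
\Big\{v\ge0:\ v_x\le e^{mD}\prod_{x':\,\lambda_{x'}>0}v_{x'}^{\lambda_{x'}}\Big\}
$$

is a convex cone. It contains the columns of $A^m$, and therefore those of $B$. Thus $D_{x,\lambda}(B)\le mD$, which gives $\rho\le m$.

*Upper bound.* Assume $\rho<\infty$, and put $t=\lceil\rho\rceil$ and $c=c(A)$. If rows $x,x'$ of $A$ are equal, then (1) gives $b_x\le b_{x'}$ for every column $b$ of $B$, so these rows of $B$ are equal too. We may thus delete duplicates and assume that the rows of $A$ are distinct.

Fix a column $b$ of $B$ and a secret $x$ with $b_x>0$, and take $w$ from (1). The numbers $w_y+cA_{x,y}$, for $y\in\mathcal Y_x$, are at least $c\mu\ge1$ and have sum $t+c$. Round each up or down to an integer $n_y\ge1$, preserving the sum. Let $u^x$ be a column of $A^{t+c}$ in which each output $y\in\mathcal Y_x$ occurs $n_y$ times, scaled so that $u^x_x=b_x$.

If $x'\notin S_x$, then $u^x_{x'}=0$, because every output in $\mathcal Y_x$ occurs. If $x'\in S_x\setminus\{x\}$, then $b_{x'}>0$, and $|\ln(A_{x,y}/A_{x',y})|\le\ln(1/\mu)$ on $\mathcal Y_x$. Hence

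$$
\ln\frac{u^x_x}{u^x_{x'}}\ \ge\ \ln\frac{b_x}{b_{x'}}+c\Delta-|\mathcal Y|\ln\frac1\mu\ \ge\ \ln\frac{b_x}{b_{x'}}+\ln|\mathcal X| .
$$

So $u^x_{x'}\le b_{x'}/|\mathcal X|$ for all $x'\ne x$. Lemma A1 gives $b\in\operatorname{cone}(A^{t+c})$. □

**Proof of Corollary 1.** By Theorem 1, $A\sqsubseteq^{\rm rep}B$ iff $\rho\le1$, and then $c(A)$ extra runs suffice. The condition $\rho\le 1$ is the stated family of inequalities. If $A\sqsubseteq^{\max}B$, then $\rho\le1$. Taking point masses for $\lambda$ shows that $\sqsubseteq^{\rm rep}$ implies $\sqsubseteq^{\rm prv}$.

Example 1 separates $\sqsubseteq^{\max}$ from $\sqsubseteq^{\rm rep}$. For the other separation, use the pair in [1, Equation (A6)]: $A$ has rows $(0.8,0.2)$ and $(0.4,0.6)$, and $B$ has the same rows in the opposite order. Then $d_A=d_B$. But if $x$ is the first secret and $\lambda$ is concentrated on the second, then $D_{x,\lambda}(A)=\ln2<\ln3=D_{x,\lambda}(B)$. □

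## Appendix B. Proofs of the Results on DP Mechanisms

**Proof of Theorem 2.** Write $d=d_A$. Suppose $A$ is tight and $d_B\le d$. A non-zero column $b$ of $B^n$ is positive and satisfies $b_x\le e^{nd(x,x')}b_{x'}$. The vector $u^x_{x'}=b_xe^{-(n+c)d(x,x')}$ is a multiple of a column of $A^{n+c}$, and $u^x_{x'}\le e^{-cd(x,x')}b_{x'}$. Under (2), Lemma A1 gives $b\in\operatorname{cone}(A^{n+c})$. Since the distances are positive, (2) holds for large $c$.

Conversely, suppose the implication holds for every $B$, and fix $x$. Following the idea of [1, Theorem 17], let $B$ have the two columns $b=\frac12e^{-d(x,\cdot)}$ and $\mathbf 1-b$. The first satisfies the $d$-privacy constraints by the triangle inequality. So does the second, because $(1-q)/(1-q')\le q'/q$ for $0<q\le q'\le\frac12$. Hence $A\sqsubseteq^{\rm rep}B$. Corollary 1, with uniform $\lambda$, yields a $y\in\mathcal Y_x$ with

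$$
\sum_{x'}\ln\frac{A_{x,y}}{A_{x',y}}\ \ge\ \sum_{x'}d(x,x').
$$

Each term on the left is at most the corresponding term on the right, so all are equal. Thus $A$ is tight. □

**Proof of Corollary 2.** In both mechanisms the column of output $x$ is proportional to $e^{-\varepsilon d(x,\cdot)}$, so $d_A=\varepsilon d$ and $A$ is tight. For the truncated geometric mechanism, the sum in (2) is at most $2/(e^{c\varepsilon}-1)$. For randomized response it equals $(|\mathcal X|-1)e^{-c\varepsilon}$. The stated values of $c$ make these at most 1. □

In Example 1 the sums in (2) for $c=1$ are $3/4$, $1$ and $3/4$, so one extra run suffices there.

## Appendix C. Proof of Proposition 2

We use three classical results. Put $\theta=\log_23$.

**Hilbert's tenth problem** [18]. There is an integer polynomial $W$ for which the set $U=\{\tau\in\mathbb N: W(\tau,X)=0\text{ for some integer vector }X\}$ is undecidable. By naming subexpressions, we turn this equation into a system $\Sigma_\tau$ of equations

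$$
X_i=k\ \ (k\in\mathbb Z),\qquad X_i+X_j=X_l,\qquad X_iX_j=X_l,
$$

in which only one constant $k$ depends on $\tau$.

**Dirichlet's theorem.** For every integer $M\ge1$ there are integers $a_1,a_0$ with $1\le a_1\le M$ and $|a_1\theta+a_0|\le1/M$.

**Linear forms in logarithms** [19, Theorem 3.1]. There is a $C>0$ with the following property. If $\omega$ is algebraic of degree at most 2 and height at most $H$, where $H\ge2$, then $\ln3-\omega\ln2$ is zero or has modulus greater than $H^{-C}$. Here the height is the largest modulus of a coefficient of the minimal integer polynomial. The value zero is excluded, because $\theta$ is transcendental by the Gelfond–Schneider theorem.

Let $Q\ne0$ be an integer polynomial of degree at most 2 whose coefficients have modulus at most $H$, with $H\geq 2$. Its roots have height at most $H$. Factoring $Q$ over $\mathbb C$ gives

$$
|Q(\theta)|\ge H^{-\kappa},\qquad \kappa:=\lceil2C\rceil. \tag{A1}
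$$

We also use the elementary bounds $|t|/2\le|2^t-1|\le|t|$ for $|t|\le1$.

### C.1. Certificates

We represent an integer $X$ by a multiple $Xv$ of a good rational approximation $v$ to $\theta$. An approximate multiplication test will be exact because of (A1).

For a pair $a=(a_1,a_0)\in\mathbb Z^2$, let $a(T)=a_1T+a_0$. Put $r=2\kappa(\kappa+1)$ and

$$
e(a)=3^{a_1}2^{a_0}=2^{a(\theta)},\qquad \Lambda(a)=\sum_{j=1}^r\frac{(-1)^{j-1}}{j}\,(e(a)-1)^j .
$$

Both are exponential polynomials in $a$. If $|e(a)-1|\le\delta\le1/4$, then $\Lambda(a)$ and $\ln e(a)$ have modulus at most 1 and differ by at most $\delta^{r+1}$. For four such pairs $a,b,c,v$, and $Q(T)=a(T)b(T)-c(T)v(T)$, it follows that

$$
\big|\Lambda(a)\Lambda(b)-\Lambda(c)\Lambda(v)-(\ln2)^2Q(\theta)\big|\le4\delta^{r+1}. \tag{A2}
$$

Also, for $H\ge1$,

$$
|a_1|\le H\ \text{ and }\ |e(a)-1|\le\tfrac12\quad\Longrightarrow\quad |a(\theta)|\le1\ \text{ and }\ \|a\|\le3H. \tag{A3}
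$$

Let $\beta$ consist of integers $H,\ell$, a pair $v$, and pairs $u_i,u_i'$ for each unknown $X_i$. Write $\delta=2^{-\ell}$. We call $\beta$ a *certificate* if it satisfies the following conditions.

- **(C1)** $\delta\le18^{-\kappa-1}$ and $v_1\ge1$, and each pair $a$ in $\beta$ has $|a_1|\le H$ and $|e(a)-1|\le\delta$.
- **(C2)** $u_i=kv$ for each equation $X_i=k$, and $u_i+u_j=u_l$ for each equation $X_i+X_j=X_l$.
- **(C3)** $|\Lambda(a)\Lambda(b)-\Lambda(c)\Lambda(v)|\le4\delta^{r+1}$ for each triple $(a,b,c)=(u_i,u_i,u_i')$, and for $(a,b,c)=(u_i,u_j,u_l)$ whenever $X_iX_j=X_l$ is an equation.
- **(C4)** No pair $a$ with $1\le a_1\le H$ has $|e(a)-1|<\delta^{\kappa+1}$.
- **(C5)** No pair $a$ with $1\le a_1\le v_1$ has $e(a)$ strictly between $1$ and $e(v)$.

**Lemma A2.** *A certificate exists iff $\Sigma_\tau$ has an integer solution.*

**Proof.** Let $X$ be a solution, and let $G\ge1$ be an integer bounding all $X_i^2$. For a large integer $M$, choose $v$ to minimize $|v(\theta)|$ subject to $1\le v_1\le M$. Then $|v(\theta)|\le1/M$. Set $u_i=X_iv$, $u_i'=X_i^2v$ and $H=GM$, and choose $\ell$ with $G/M\le\delta<2G/M$.

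For large $M$, conditions (C1) and (C2) hold. Condition (C3) follows from (A2) with $Q=0$, and (C5) follows from minimality. By (A3) and (A1), a pair violating (C4) would satisfy

$$
\tfrac12(3GM)^{-\kappa}\le|e(a)-1|<(2G/M)^{\kappa+1},
$$

which is impossible for large $M$.

Conversely, let $\beta$ be a certificate. Dirichlet's theorem and (C4) give $\delta^{\kappa+1}\le1/H$. For a triple in (C3), the polynomial $Q=ab-cv$ has coefficients of modulus at most $18H^2$, by (A3). By (A2), (C3) and (C1),

$$
|Q(\theta)|\le\frac{8\,\delta^{r+1}}{(\ln2)^2}\le17\,\delta\,H^{-2\kappa}<(18H^2)^{-\kappa}.
$$

So $Q=0$ by (A1). In particular $u_i(T)^2=u_i'(T)v(T)$. Thus $u_i$ vanishes at the root of $v$, and $u_i=X_iv$ for some rational $X_i$.

The entries of $v$ are coprime. Otherwise, since $v(\theta)\ne0$, dividing $v$ by a common factor would contradict (C5). Hence each $X_i$ is an integer. Condition (C2) and the identities $Q=0$ now say that $X$ solves $\Sigma_\tau$. □

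### C.2. Reduction to a Single Inequality

**Lemma A3.** *Let $\Phi(z)$ be built with $\wedge$ and $\vee$ from inequalities $E(z)>0$, where each $E$ is an exponential polynomial. One can compute an integer $K_0$ and an exponential polynomial $F(z,y)$, one of whose terms is the constant 1, such that:*

1. *if $F(z,y)\le0$ for some integer vector $y$, then $\Phi(z)$ holds;*
2. *if $\Phi(z)$ holds, $\|z\|\le n$ and $n\ge1$, then $F(z,y)<0$ for some $y$ with $\|y\|\le K_0n$.*

*The number of terms of $F$ is bounded in terms of the shape of $\Phi$ and the numbers of terms in its inequalities.*

**Proof.** Bounding numerators and denominators gives, for each $E$, a computable $C_E$ such that

$$
E(z)=0\quad\text{or}\quad 2^{-C_En}\le|E(z)|\le2^{C_En}\qquad\text{whenever }\|z\|\le n,\ n\ge1. \tag{A4}
$$

By induction on $\Phi$ we find $E(z,y)$ such that $E(z,y)>0$ implies $\Phi(z)$, and $\Phi(z)$ implies $E(z,y)>0$ for some $y$ of norm $O(n)$, with a computable constant. Let $E_1,E_2$ be obtained for two subformulas, with disjoint auxiliary variables.

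For their disjunction take $2^jE_1+2^{-j}E_2$, with $j$ a new variable. If this is positive, so is one of the $E_i$. If one $E_i$ is positive, set the other's auxiliary variables to zero. Then (A4) gives a suitable $j$ of size $O(n)$.

For their conjunction take $1-(2^{j_1}E_1-1)^2-(2^{j_2}E_2-1)^2$. If this is positive, so are both $E_i$. If both are positive, choose $j_i$ with $2^{j_i}E_i\in[2/3,4/3)$. By (A4) these have size $O(n)$.

Finally, let $F=1-2^jE$ with one more variable $j$, and use (A4) again. □

**Proof of Proposition 2.** Let $\Phi(\beta,a)$ say that $\beta$ violates one of (C1)–(C3), or that $a$ is a pair forbidden by (C4) or (C5). An integer affine form $g$ satisfies $g>0$ iff $2^g-1>0$, and $g\ge0$ iff $g+1>0$. So $\Phi$ has the form required by Lemma A3. Its shape and its numbers of terms do not depend on $\tau$.

If $\beta$ is a certificate, then $\Phi(\beta,a)$ fails for every $a$. Otherwise it holds for some $a$ with $\|a\|\le3\|\beta\|$: take $a=0$ if one of (C1)–(C3) fails, and use (A3) if not. Lemmas A2 and A3, with $\alpha=(a,y)$, give items 1 and 2.

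The vector $\beta=0$ is never a certificate, so a search finds $\alpha_0$ with $F(0,\alpha_0)<0$. Replacing $\alpha$ by $\alpha+\alpha_0$ and increasing $K$ by $\|\alpha_0\|$ gives item 3 and preserves items 1 and 2. □

## Appendix D. Proof of Theorem 3

Take $F$ and $K$ from Proposition 2. All the data below are rational and computable from $\tau$. For sets of vectors, $\mathcal U\mathcal V$ denotes the set of pairwise products. A scalar used as a vector stands for the constant vector.

We repeatedly use the following fact. If a linear functional is non-negative on a set of generators and vanishes on a non-negative combination of them, then it vanishes on every generator that has a positive coefficient.

### D.1. A Cone That Tests the Sign of $F$

Write $F(\beta,\alpha)=\langle f,\chi(\beta,\alpha)\rangle$, where $f$ lists the coefficients and $\chi$ the corresponding products of powers. Let $t(\beta)=\prod_lp_l^{\beta_l}$ for distinct primes $p_l$, and let $\psi(\beta)=(1,t(\beta),t(\beta)^2)$. Both $\chi$ and $\psi$ turn sums into products, and $t$ is injective.

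Let $i$ range over the values of $\beta$ with $\|i\|\le1$, and $j$ over the values of $\alpha$ with $\|j\|\le K$. Choose $\zeta>0$ with $\zeta\chi(i,j)\le\mathbf 1$ and $\zeta\mathbf 1\le\psi(i)$ for all $i,j$.

We have $\langle f,\mathbf 1\rangle=F(0,0)<0$, and $f$ has a positive entry. So there is a vector $z^*>0$ with $\langle f,\mathbf 1+z^*\rangle=0$. It is an interior point of the polytope

$$
Z=\{z:\ 0\le z\le\mathbf 1+z^*,\ \langle f,z\rangle\ge0\}.
$$

We use vectors with three blocks. The first is indexed by the terms of $F$, the second has length 3, and the third has length 2.

| Vector | First block | Second block | Third block |
|---|---|---|---|
| $\nu$ | $\mathbf 1$ | $\zeta\mathbf 1$ | $(1,1)$ |
| $a_{ij}$ | $\zeta\chi(i,j)$ | $\psi(i)$ | $(1,1/2)$ |
| $g_*$ | $\mathbf 1$ | $\mathbf 1$ | $(0,0)$ |
| $g_z$, for $z\in Z$ | $z$ | $\mathbf 0$ | $(1,1)$ |
| $h=g_*+g_{z^*}$ | $\mathbf 1+z^*$ | $\mathbf 1$ | $(1,1)$ |
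| $b(\beta)$ | $\mathbf 1$ | $\psi(\beta)$ | $(1,1)$ |

Let $\mathcal L$ consist of $\nu$ and the $a_{ij}$. Let $\mathcal G$ consist of $g_*$ and the $g_z$ with $z$ a vertex of $Z$.

**Lemma A4.** *Let $n\ge1$, $\|\beta\|\le n$ and $b=b(\beta)$.*

1. *If $F(\beta,\alpha)>0$ for all $\alpha$, then $hb\notin\operatorname{cone}(\mathcal G\mathcal L^n)$.*
2. *For each $\alpha$ with $\|\alpha\|\le Kn$, there is an $m\in\mathcal L^n$ with $b\le m+\nu^n\le2b$. If $F(\beta,\alpha)\le0$, then moreover $hb=g_*m+g_z\nu^n$ for some $z\in Z$.*

**Proof.** (1) Suppose $hb$ is a combination, with positive coefficients, of generators $gm$, where $g\in\mathcal G$ and $m\in\mathcal L^n$.

Apply the functional $(1,-1)$ to the third block. It is non-negative on all generators and zero on $hb$. So every generator $g_zm$ that is used has $m=\nu^n$, and $f$ is non-negative on its first block.

In a generator $g_*m$, let $(\beta',\alpha')$ be the sum of the indices of the factors $a_{ij}$ of $m$. The first two blocks of this generator are positive multiples of $\chi(\beta',\alpha')$ and $\psi(\beta')$. Apply the functional $(t(\beta)^2,-2t(\beta),1)$ to the second block. It gives a positive multiple of $(t(\beta')-t(\beta))^2$ on $g_*m$, and zero on $g_zm$ and on $hb$. So every $g_*m$ that is used has $\beta'=\beta$, and $f$ is strictly positive on its first block.

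At least one $g_*m$ is used, because the second block of $hb$ is non-zero. Hence $f$ is positive on the first block of $hb$. This contradicts $\langle f,\mathbf 1+z^*\rangle=0$.

(2) Write $(\beta,\alpha)$ as a sum of $n$ indices $(i,j)$. The product of the corresponding $a_{ij}$ is

$$
m=\big(\zeta^n\chi(\beta,\alpha);\ \psi(\beta);\ (1,2^{-n})\big).
$$

The choice of $\zeta$ gives $b\le m+\nu^n\le2b$. Let $z=\mathbf 1+z^*-\zeta^n\chi(\beta,\alpha)$. Then $hb=g_*m+g_z\nu^n$, with $0\le z\le \mathbf 1+z^*$ and $\langle f,z\rangle=-\zeta^nF(\beta,\alpha)$. So $z\in Z$ when $F(\beta,\alpha)\le0$. □

### D.2. Removing the Zeros

The vectors in $\mathcal G$ have zero entries, and each generator above contains exactly one of them. We now reproduce both features with a single set of positive vectors. Zeros arise as differences between two copies of each coordinate, and three further coordinates count the special factors.

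Let $\gamma=(1,2,4)$. For vectors $a,g,u$ of the format used in D.1, define

$$
\hat a=(a\mid a\mid\mathbf 1),\qquad \sigma(g)=(\mathbf 1\mid\mathbf 1+g\mid\gamma),\qquad \phi(u)=(u\mid u\mid\gamma).
$$

These maps are affine, and the first preserves products. Choose $\Omega\ge4$ bounding all entries of $h$ and of the vectors in $\mathcal L$. Put

$$
\mathcal A=\{\hat a:a\in\mathcal L\}\ \cup\ \{\sigma(g):g\in\mathcal G\}\ \cup\ \{\phi(u):u\text{ has all entries in }\{1,10\Omega\}\}.
$$

All these vectors are strictly positive. Their cone contains $\sigma(g_z)$ for every $z\in Z$, and $\phi(u)$ whenever $1\le u\le10\Omega$.

Let $\bar a$ be the average of $\mathcal L$. Define

$$
\sigma_0=\sigma(g_*)+\sigma(g_{z^*})=(2\mid2+h\mid2\gamma),\qquad \phi_0=\phi(\Omega),
$$

$$
s=\hat{\bar a}+\sigma_0+\phi_0=(s_0\mid s_0+h\mid\mathbf 1+3\gamma),\qquad s_0=\bar a+2+\Omega .
$$

Then $6\le s_0\le3\Omega$ and $h\le s_0$. Since $z^*$ is interior to $Z$ and $1<\Omega<10\Omega$, we can write $s=\sum_{a\in\mathcal A}w_aa$ with every $w_a$ positive and rational.

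**Lemma A5.** *Let $n\ge1$, $\|\beta\|\le n$ and $b=b(\beta)$.*

1. *If $\beta\ne0$, then $\hat b\notin\operatorname{cone}(\mathcal A^n)$.*
2. *If $F(\beta,\alpha)>0$ for all $\alpha$, then $s\hat b\notin\operatorname{cone}(\mathcal A^{n+1})$.*
3. *If $F(\beta,\alpha)\le0$ for some $\|\alpha\|\le Kn$, then $s\hat b\in\operatorname{cone}(\mathcal A^{n+1})$.*
4. *In all cases, $s^2\hat b\in\operatorname{cone}(\mathcal A^{n+2})$.*

**Proof.** Call the vectors $\sigma(g)$ and $\phi(u)$ *special*. A product with $k$ special factors has last part $(1,2^k,4^k)$.

(1) Suppose $\hat b\in\operatorname{cone}(\mathcal A^n)$. The functional $(-1,1,0)$ on the last part excludes all special factors, so $b\in\operatorname{cone}(\mathcal L^n)$. The functional $(1,-1)$ on the third block then excludes all factors other than $\nu$. So $\psi(\beta)$ is constant, which means $\beta=0$.

(2) Suppose $s\hat b\in\operatorname{cone}(\mathcal A^{n+1})$. On the last part, the functional $(2,-3,1)$ takes the value $(2^k-1)(2^k-2)\ge0$ on a generator, and it vanishes on $s\hat b$. So only generators with $k\le1$ are used.

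Now subtract the first part from the second. A generator $\sigma(g)\hat m$, with $m\in\mathcal L^n$, gives $gm$. Every other generator with $k\le1$ gives $0$. The vector $s\hat b$ gives $hb$. This contradicts Lemma A4(1).

(3) Take $m$ and $z$ from Lemma A4(2). Put $\bar m=(m+\nu^n)/2$ and $\xi=b/\bar m$. Then $\hat{\bar m}\in\operatorname{cone}(\mathcal A^n)$ and $1\le\xi\le2$. Let $u=\Omega+(\xi-1)s_0$, which lies between $\Omega$ and $4\Omega$. We claim that

$$
s\hat b=\sigma(g_*)\,\hat m+\sigma(g_z)\,\hat\nu^{\,n}+\hat{\bar m}\,\big(\hat{\bar a}+\phi(u)\big).
$$

On the right, the first part is $\bar m(2+\bar a+u)=\bar m\xi s_0=s_0b$. The second part exceeds the first by $g_*m+g_z\nu^n=hb$. The last part is $\mathbf 1+3\gamma$. This proves the claim, and each summand lies in $\operatorname{cone}(\mathcal A^{n+1})$.

(4) Take $m$ from Lemma A4(2) with $\alpha=0$, and define $\bar m$ and $\xi$ as in (3). Since $s^2\hat b=\hat{\bar m}\,s^2\hat\xi$, it suffices to show that $s^2\hat\xi\in\operatorname{cone}(\mathcal A^2)$. Let

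$$
u=(\xi-1)(2s_0+h),\qquad u'=(\xi-1)(s_0^2-4s_0-2h)/\Omega .
$$

The bounds on $s_0$ and $h$ give $0\le u,u'\le9\Omega$. Moreover,

$$
2u+\Omega u'=(\xi-1)s_0^2,\qquad (2+h)u+\Omega u'=(\xi-1)(s_0+h)^2 .
$$

It follows that

$$
s^2\hat\xi=\big(s^2-\sigma_0\phi_0-\phi_0^2\big)+\sigma_0\,\phi(\Omega+u)+\phi_0\,\phi(\Omega+u').
$$

Expanding $s^2=(\hat{\bar a}+\sigma_0+\phi_0)^2$ shows that the first summand lies in $\operatorname{cone}(\mathcal A^2)$. So do the other two. □

### D.3. The Channels

Differences of the vectors $\phi(u)\in\mathcal A$ span all vectors of the form $(u\mid u\mid\mathbf 0)$. Since $\widehat{b(i)}-\hat\nu$ has this form, each $\widehat{b(i)}$ lies in the span of $\mathcal A$. Write $\sum_i\widehat{b(i)}=\sum_{a\in\mathcal A}w_a'a$, and choose a rational $\eta>0$ with $w_a>\eta w_a'$ for all $a$. Define:

- $A$, with columns $w_a\,a/s$ for $a\in\mathcal A$;
- $B$, with columns $(w_a-\eta w_a')\,a/s$ for $a\in\mathcal A$, and $\eta\,\widehat{b(i)}/s$ for $\|i\|\le1$.

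In both matrices the columns are strictly positive and rational, and they sum to $\mathbf 1$. If $F$ has $P$ terms, there are $2(P+5)+3$ secrets, a number bounded independently of $\tau$.

A column of $B^n$ is a positive multiple of $\widehat{b(\beta)}\,a/s^n$, where $\|\beta\|\le n'$ and $a\in\mathcal A^{n-n'}$ for some $0\le n'\le n$. It lies in $\operatorname{cone}(A^{n+c})$ provided that

$$
s^c\,\widehat{b(\beta)}\in\operatorname{cone}(\mathcal A^{n'+c}). \tag{A5}
$$

For $n'=0$, condition (A5) holds because $s\in\operatorname{cone}(\mathcal A)$. For $n'=n$ it is also necessary, and every $\beta$ with $\|\beta\|\le n$ occurs.

By Lemma A5(1) and (4), $N(A,B^n)\in\{n+1,n+2\}$ for all $n\ge1$. If $\tau\notin U$, then Proposition 2 and Lemma A5(3) give $N(A,B^n)=n+1$ for all $n\ge1$. If $\tau\in U$, take $\beta$ from Proposition 2(2). Then Lemma A5(2) gives $N(A,B^n)=n+2$ for all $n\ge\|\beta\|$. An algorithm distinguishing the two cases would therefore decide $U$. □

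## Appendix E. Proofs of the Results on the Average Case

The next lemma is a special case of the conditional-informativeness characterization in [10].

**Lemma A6.** *If $M\sqsubseteq^{\max}C$ and all positive entries of $M$ are at least $q>0$, then $M\sqsubseteq^{\rm avg}C_{[q]}$.*

**Proof.** Remove the zero columns of $M$, and write $C=MW$ with $W\ge0$. For each $y$, choose $x$ with $M_{x,y}\ge q$. Then $1=\sum_zC_{x,z}\ge q\sum_zW_{y,z}$. So the rows of $qW$ sum to at most 1, and one further column completes $qW$ to the required channel. □

**Proof of Theorem 4.** The columns of $B^n$ occur, up to scaling, in $(B_{[p]})^n$. This gives the implication from right to left.

For the converse, put $C=B_{[\mu^L]}$ and $q=(\mu/4)^L$. Lemma A6 gives $A^L\sqsubseteq^{\rm avg}C$. Merging the two fresh symbols of $C_{[q]}$ yields $B_{[p]}$, so it suffices to simulate $(C_{[q]})^n$ from $A^m$. That channel reports a set $J\subseteq\{1,\dots,n\}$ with probability $P_J=q^{|J|}(1-q)^{n-|J|}$, together with an output of $C^{|J|}$.

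Call $J$ *large* if $|J|>m/L$. Independently of the output of $A^m$, choose one of the following branches.

- For each non-empty $J$ that is not large, with probability $P_J$: report $J$, and simulate $C^{|J|}$ from $L|J|\le m$ runs of $A$.
- For each large $J$, with probability $P_J/\mu^m$: simulate $(C^{|J|})_{[\mu^m]}$. This is possible by Lemma A6, since $A^m\sqsubseteq^{\max}B^n\sqsubseteq^{\max}C^{|J|}$. If the fresh symbol appears, report the empty set. Otherwise report $J$ and the result.
- With the remaining probability: report the empty set.

These probabilities are admissible, because

$$
\sum_{J\text{ large}}P_J/\mu^m\ \le\ 2^nq^{m/L}\mu^{-m}\ =\ 2^n4^{-m}\ \le\ 2^{-n}\ \le\ P_\emptyset .
$$

For every secret, each non-empty $J$ is reported with probability $P_J$ and with the correct conditional output. Hence the empty set also has the correct probability. □

**Proof of Corollary 3.** The channels of Theorem 3 satisfy $A^3\sqsubseteq^{\max}B$. Replace $B$ by $B_{[p]}$ with $p=(\mu^2/4)^3$, which is again positive and rational. By Theorem 4, the least $m$ with $A^m\sqsubseteq^{\rm avg}(B_{[p]})^n$ equals $N(A,B^n)$. □
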